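# Exact Dispatch of Fixed Non-degenerate Areas over $T$ Intervals Takes $T+\Theta(n^2)$ Rounds of Critical Region Messages in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In critical region projection (CRP), an area answers a proposed boundary state with its current critical region and its marginal cost on that region. We determine how many rounds of these messages exact economic dispatch requires. We assume convex quadratic local problems with unique, non-degenerate solutions, and we do not limit the coordinator's computation. For a DC system with $n$ buses and lines and fixed private data, any sequence of $T$ tie-line scheduling problems can be solved exactly in $T+O(n^2)$ rounds in total. The bound holds for arbitrary real data and any number of tie-lines. Each unannounced change of a private coefficient adds $O(n)$ rounds. Both bounds are tight, already for one tie-line, on networks that include units with linear costs. On the same networks CRP takes exponentially many rounds. If areas report only local information about their costs, without region boundaries, no bound in terms of $n$ exists.

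## I. Introduction

### A. Motivation

Neighboring system operators want the jointly optimal tie-line schedule without pooling their network models and offers. Every round of coordination makes each operator solve a full dispatch problem, so the number of rounds decides whether a method fits into a scheduling interval.

Guo, Tong, Wu, Zhang, and Sun [1] proposed CRP for this task. Given a boundary state, each area reports the polyhedron on which its active constraints stay the same, together with the quadratic and linear coefficients of its cost there. Their bound on the number of rounds is the number of critical regions, which can be exponential in the size of the network.

This leaves open what such messages can achieve. Can they deliver the exact optimum in polynomially many rounds, whatever the numerical data? Must that price be paid again in every interval? Are the region boundaries needed at all?

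### B. Related Works

Lagrangian methods [2] converge asymptotically. Marginal equivalent decomposition [3], CRP [1], and critical region exploration [4] terminate finitely because there are finitely many active sets. Methods that store critical regions or active sets for reuse [5], [6] pay separately for each new one. A single parameter can already produce exponentially many regions [7].

Cutting-plane methods find exact solutions with a number of oracle calls that depends on the bit length of the data [8] or on a condition number [9]. Dadush, Végh, and Zambelli [9, Prop. 1.1] show that the dimension alone cannot bound the number of calls of a deterministic method. Parametric search [10] can avoid numerical dependence, but it must simulate a suitable algorithm for the sub-problem step by step.

Our upper bound builds on the halving algorithm of online learning [11]. The closest idea is due to Komargodski, Naor, and Yogev [12], who use halving to solve total search problems with few queries when the hidden instance has a short binary description. An area has real data and no such description. We combine halving with sign-pattern counting, as used in [14], and with the familiar fact that a new polynomial equation lowers the dimension of an irreducible variety.

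### C. Summary of contributions

All results concern convex quadratic local problems with unique, non-degenerate solutions. In the table, $n$ counts the buses and lines of a DC system, $T$ the intervals, and $q$ the changes of single private coefficients.

| Reply of an area | Worst-case rounds | Restrictions |
|---|---|---|
| All local information on its cost (Theorem 5) | Unbounded | Already for $T=1$ and constant $n$ |
| The message of [1] (Theorems 2 and 4) | $T+\Theta(n(n+q))$ | Unlimited computation; the lower bound needs $q\le nT$ and allows linear costs |
| The same message with redundant rows kept and labeled (Theorem 3) | At most $2T+O(n)$ | Fixed susceptances and quadratic cost coefficients |

The middle row is the main result. With fixed data, all but $O(n^2)$ intervals finish in one round, although their optima may lie in exponentially many different regions. The upper bound holds for general multi-parametric quadratic programs under the same assumptions.

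Section II defines the model, Section III the coordinator, and Section IV proves the upper bounds. Section V constructs the systems that give the lower bounds.

## II. Problem Decomposition

### A. Local optimization

We omit the area index when possible. For a boundary state $\theta$, an area solves

$$
\begin{aligned}
J(\theta)=\min_g\quad & c(g)=g^TAg+b^Tg+c_0\\
\text{subject to}\quad & Mg+\bar M\theta+\tilde m=0,\\
& Ng+\bar N\theta+\tilde n\le0 .
\end{aligned}\tag{1}
$$

In a DC area, $g$ collects the generations and internal phase angles. The equalities are the bus balances, and the inequalities are the line and generation limits. Each internal bus has at most one unit. Eliminating the angles gives the form used in [1], with the same messages.

Let $n$ bound the total number of variables, constraints, and coordinates of $\theta$ that occur in (1). The *pattern* of (1) consists of its dimensions and a list of at most $p$ coefficient positions that may be nonzero, where $1\le p\le n(n+1)$. The values at these positions form the *data* $a\in\mathbb R^p$. The constant $c_0$ is not counted.

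For a DC area, both $n$ and $p$ are linear in the number of its buses and lines, tie-lines included. Changing one load, limit, cost coefficient, or susceptance changes $O(1)$ data entries.

Let $\Theta$ be a known set of boundary states. Data are *admissible* if $A\succeq0$ and the following hold for every $\theta\in\Theta$:

A1) Problem (1) has exactly one optimal solution.

A2) The rows of $M$ and the rows of $N$ that are tight at this solution are linearly independent.

For a set $B$ of inequalities, consider the KKT equations with the inequalities in $B$ tight and all other inequality multipliers zero. Their matrix is

$$
K_B=\begin{bmatrix}2A&M^T&N_B^T\\ M&0&0\\ N_B&0&0\end{bmatrix}.
$$

If $K_B$ is nonsingular, the solution $g$, the multipliers $\lambda,\mu$, and the slacks $s=-(Ng+\bar N\theta+\tilde n)$ are affine in $\theta$. The *rows* of $B$ are the affine functions $-\mu_j(\theta)$ for $j\in B$ and $-s_j(\theta)$ for $j\notin B$. The *critical region* $R_B$ is the polyhedron where all rows are nonpositive. The gradient of $c(g(\theta))$ is the affine map

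$$
G_B(\theta)=\bar M^T\lambda(\theta)+\bar N^T\mu(\theta).
$$

**Theorem 1** (standard; see [1], [15]). *For admissible data:*

*i) If $B$ is the tight set at $\theta\in\Theta$, then $K_B$ is nonsingular and $\theta\in R_B$.*

*ii) $J$ is convex and is differentiable at each point of $\Theta$. Whenever $K_B$ is nonsingular, $\nabla J=G_B$ on $R_B\cap\Theta$.*

These facts remain valid for singular $A$. A kernel vector of $K_B$ in i) gives a feasible direction of constant cost, which vanishes by A1. Its multiplier part then vanishes by A2. For ii), the subgradients of $J$ are the vectors $\bar M^T\lambda+\bar N^T\mu$ given by optimal multipliers, and these are unique by A2.

### B. Messages

An area that receives $\theta$ computes its tight set $B$. It sends $G_B$ and any subset of the rows of $B$ that defines $R_B$. The message is *pruned* if this subset is irredundant. Pruned messages are those of [1], where the constant term of the cost is also omitted.

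For the upper bound we disregard the order, labels, and positive scale factors of the rows. Let $\mathcal M(a)$ be the finite set of all messages formed in this way from any $B$ with nonsingular $K_B$. For admissible $a$, every member of $\mathcal M(a)$ gives the true gradient on its region within $\Theta$.

### C. Coordinator's optimization

In interval $t=1,\dots,T$, the coordinator must solve

$$
\min_{\theta\in\Theta_t}\ C_t(\theta)+\sum_iJ_i(\theta).\tag{2}
$$

The nonempty compact convex set $\Theta_t\subseteq\Theta$ and the continuous convex function $C_t$ are revealed at the start of the interval. They describe tie-line limits and interface bids. The problem of [1] is the case $T=1$, $C_1=0$.

In one *round* the coordinator broadcasts a point of $\Theta_t$ and receives one message from each area. An interval ends when it declares the last broadcast point to be the schedule. That point must be exactly optimal.

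The coordinator knows $n_i$, $p_i$, and the coordinates of $\theta$ that area $i$ uses. It knows neither the patterns nor the data. Between intervals, data entries may be overwritten without notice, provided that the data in force during each interval are admissible. Let $q_i$ be the total number of entries overwritten in area $i$.

## III. Proposed Method

### A. Architecture and General Approach

The areas operate exactly as in CRP. For each area, the coordinator keeps a finite weighted list of hypotheses. A hypothesis describes a set of possible data and supports the messages common to all of them. A message is *expected* if more than half of the weight supports it.

Any two expected messages are consistent. So if their regions cover $\Theta_t$, they define a continuous model of the area's marginal cost. The coordinator solves this model and broadcasts the solution. If all replies are expected, the solution is optimal. An unexpected reply removes a fixed fraction of the weight.

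The main task is to represent a continuum of data by a list of small total weight.

### B. Types and test polynomials

Fix a pattern, and let $\Delta_B(a)=\det K_B(a)$. Multiply the coefficient matrices of the rows of $B$ and of $G_B$ by $\Delta_B^2$, and call the results $P_B(a)$ and $Q_B(a)$. By Cramer's rule, their entries are polynomials in $a$ of degree at most $D=2n+1$.

The *type* of $a$ is the list of signs, in $\{-,0,+\}$, of every $\Delta_B(a)$ and every minor of every $P_B(a)$. It involves $2^{O(n)}$ polynomials of degree $O(n^2)$.

For a message $\mathfrak m$ with gradient map $G$, define its *test polynomials* to be:

- the entries of $Q_B(a)-\Delta_B(a)^2G$, for all $B$;
- the $2\times2$ minors formed from one row of $P_B(a)$ and one row of $\mathfrak m$, for all $B$ and all such pairs.

They have degree at most $D$. Their number is at most some $E=2^{O(n)}$ that is independent of $\mathfrak m$.

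**Lemma 1.** *Let $a$ and $a'$ have the same pattern and type. If $\mathfrak m\in\mathcal M(a)\setminus\mathcal M(a')$, then some test polynomial $f$ of $\mathfrak m$ satisfies $f(a)=0\ne f(a')$.*

*Proof:* Let $\mathfrak m$ arise at $a$ from a set $B$ and a subset $F$ of its rows. Suppose that every test polynomial vanishing at $a$ also vanishes at $a'$.

Since the types agree, $\Delta_B(a')\ne0$. The first group of test polynomials gives $G_B=G$ at $a'$. The second group shows that each nonzero row in $F$ changes only by a scalar factor. The signs of its entries belong to the type, so this factor is positive, and zero rows stay zero.

It remains to show that $F$ defines $R_B$ at $a'$. Append the row $(0,\dots,0,1)$ to $P_B$ to obtain $\hat P_B$. The subset $F$ fails to define $R_B$ exactly when some vector $\hat P_By$ has a positive last entry, nonpositive entries in $F$, and another positive entry. The signs of the minors of a matrix determine all sign vectors in its column space [16, Ch. 3]. Each minor of $\hat P_B$ is a constant or, up to a fixed sign, a minor of $P_B$. Hence the property depends only on the type.

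Thus $\mathfrak m\in\mathcal M(a')$, a contradiction. $\square$

### C. The list of hypotheses

A *scenario* is a pattern together with a sequence of $p$ data positions to be overwritten. Given a scenario, a vector $\omega\in\mathbb R^{2p}$ specifies the initial data and the $p$ new values. The data after $e$ changes are a coordinate projection $a^e(\omega)$. The *profile* of $\omega$ is the list of types of $a^0(\omega),\dots,a^p(\omega)$.

A *hypothesis* $h$ consists of a scenario, a profile, an irreducible variety $W\subseteq\mathbb C^{2p}$, and an index $e\in\{0,\dots,p\}$. Put

$$
S_h=\{a^e(\omega):\ \omega\in W\cap\mathbb R^{2p}\text{ has this profile and }a^e(\omega)\text{ is admissible}\}.
$$

We say that $h$ *supports* $\mathfrak m$ if $S_h\ne\emptyset$ and $\mathfrak m\in\mathcal M(a)$ for every $a\in S_h$. The weight of $h$ is

$$
\operatorname{wt}(h)=\deg(W)\,\Lambda^{\dim W+p-e},\qquad \Lambda=2(1+ED).\tag{3}
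$$

The initial list has one hypothesis for each scenario and each realizable profile, with $W=\mathbb C^{2p}$ and $e=0$.

When an unexpected message $\mathfrak m$ arrives, each hypothesis that does not support it is replaced by its *children*. These have the same scenario and profile, and are:

- $(W,e+1)$, if $e<p$;
- $(W',e)$, for each test polynomial $f$ of $\mathfrak m$ such that $f\circ a^e$ does not vanish identically on $W$, and each irreducible component $W'$ of $W\cap\{f\circ a^e=0\}$.

If the list becomes empty, it is reset to the initial list.

### D. The Coordinator's Problem

Each area has finitely many expected messages. Any two of them are supported by a common hypothesis, so both belong to $\mathcal M(a)$ for one admissible $a$. By Theorem 1, their gradient maps agree wherever their regions meet in $\Theta$. If these closed regions cover $\Theta_t$, the maps therefore define a continuous function $\hat G_i$ on $\Theta_t$.

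Each round proceeds as follows.

1. If the expected regions of some area miss a point of $\Theta_t$, broadcast that point.
2. Otherwise, put $\hat G=\sum_i\hat G_i$ and broadcast a fixed point of
$$
\theta\mapsto\operatorname*{argmin}_{y\in\Theta_t}\ C_t(y)+\tfrac12\|y-\theta+\hat G(\theta)\|^2.\tag{4}
$$
This is a continuous map of $\Theta_t$ into itself, so Brouwer's theorem provides a fixed point.
3. If all replies are expected, end the interval. Otherwise update the lists of the areas whose replies were unexpected.

## IV. Performance Analysis

### A. Optimality and Number of Rounds

We use two published bounds.

*Sign patterns* [13], [14]. A family of $u\ge v$ real polynomials of degree at most $\delta$ in $v$ variables has at most $(8\mathrm e\,\delta u/v)^v$ sign vectors.

*Bézout's inequality* [17]. Let $W$ be an irreducible complex affine variety, and let $f$ have degree at most $D$ and not vanish identically on $W$. The components of $W\cap\{f=0\}$ have dimension $\dim W-1$, and their degrees sum to at most $D\deg W$.

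**Theorem 2.** *Suppose that the real data in every interval are admissible. The coordinator of Section III, whose computation is not bounded here, solves every problem (2) exactly. For every $T$ it uses at most*

$$
T+O\Big(\sum_i n_i(p_i+q_i)\Big)\tag{5}
$$

*rounds, with an absolute implied constant. For a DC system with $n$ buses and lines and $q$ changes, this is $T+O(n(n+q))$.*

*Proof:* i) *Optimality.* A reply's region contains the broadcast point. Step 1 therefore always produces an unexpected reply, and an interval can end only after Step 2.

At a fixed point $\theta$ of (4), the point $\theta$ minimizes $C_t(y)+\hat G(\theta)^Ty$ over $\Theta_t$. If all replies are expected, then $\hat G_i(\theta)=\nabla J_i(\theta)$ for every $i$. Convexity shows that $\theta$ solves (2).

Every round that does not end an interval contains an unexpected reply. It remains to show that one area sends $O(n(p+q))$ of these.

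ii) *Initial weight.* There are $2^{O(p\log(n+1))}$ scenarios. For each one, a profile is a sign vector of $(p+1)2^{O(n)}$ polynomials of degree $O(n^2)$ in $2p$ variables. There are thus $2^{O(np)}$ profiles. Each initial hypothesis has weight $\Lambda^{3p}=2^{O(np)}$. The initial total weight is therefore $2^{O(np)}$.

iii) *Decrease of weight.* By (3) and Bézout's inequality, the children of $h$ have total weight at most

$$
\frac{1+ED}{\Lambda}\operatorname{wt}(h)=\tfrac12\operatorname{wt}(h).
$$

At least half of the weight fails to support an unexpected message. Each update therefore leaves at most $3/4$ of the total. A nonempty list has weight at least one. So there are $O(np)$ unexpected replies between one initialization and the next.

iv) *Number of resets.* We claim that the list stays nonempty as long as at most $p$ changes have occurred since its initialization. Consider any such period. Let $\omega$ record its true initial data and its changes, padded arbitrarily to $p$ changes. Call a hypothesis *correct* if it has the true scenario and profile, $\omega\in W$, and $e$ is at most the number of changes made so far.

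The initial list contains a correct hypothesis, and a change of data preserves correctness. Suppose that a correct $h$ is replaced after a message $\mathfrak m$.

If $e$ is smaller than the number of changes so far, the child $(W,e+1)$ is correct.

Otherwise $a=a^e(\omega)$ is the data in force. Then $a\in S_h$ and $\mathfrak m\in\mathcal M(a)$. Since $h$ does not support $\mathfrak m$, some $a'\in S_h$ has $\mathfrak m\notin\mathcal M(a')$. Lemma 1 gives a test polynomial $f$ such that $f\circ a^e$ vanishes at $\omega$ but not on all of $W$. A component containing $\omega$ is a correct child.

This proves the claim, so there are at most $q/p$ resets. By iii), the area sends at most $(1+q/p)\,O(np)$ unexpected replies. $\square$

### B. Computation/Communication Costs

The areas do the same work per round as in [1]. The coordinator's lists can be exponentially long, so Theorem 2 is a bound on communication only.

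Longer messages allow an efficient coordinator. Call a message *full* if it contains all rows, unscaled and in a fixed order, each marked as a slack or a multiplier. The next result adapts the device of replacing a convex hull by a linear span, known from the Bienstock–Zuckerberg algorithm [18], [19].

**Theorem 3.** *Suppose that the data are admissible, messages are full, and $A,M,\bar M,N,\bar N$ are fixed. The vectors $b,\tilde m,\tilde n$ may change arbitrarily between intervals. If area $i$ has $m_i$ inequalities, then $2T+\sum_im_i$ rounds suffice. When $\Theta_t$ is a polytope and $C_t$ is quadratic, each round requires only linear algebra and one convex quadratic program.*

*Proof:* Consider one area with $m$ inequalities and $d$ parameters. Write $X=(\theta,s)$ and $Y=(\bar M^T\lambda+\bar N^T\mu,\ \mu)$. Let $\mathcal L_t$ be the affine space of pairs $(X,Y)$ obtained from solutions of the stationarity and equality conditions. No sign or complementarity conditions are imposed. Its direction space $\mathcal L$ does not depend on $t$.

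If $(X,Y)\in\mathcal L_t$ comes from $g$, and $X'$ comes from any $g'$ satisfying the equalities, then stationarity gives

$$
\nabla c(g)^T(g'-g)=Y^T(X'-X).\tag{6}
$$

For two directions in $\mathcal L$, this yields $\Delta X'^T\Delta Y=2\Delta g'^TA\Delta g$. The form is symmetric and positive semidefinite. By symmetry, $\mathcal L$ is orthogonal to its image under $(X,Y)\mapsto(Y,-X)$. Hence $\dim\mathcal L\le d+m$.

A full message describes a $d$-dimensional affine subspace of $\mathcal L_t$. The coordinator stores the span $U\subseteq\mathcal L$ of all differences between points received within a common interval.

The first round of an interval uses any point of $\Theta_t$. It yields a KKT pair $(X_0,Y_0)$, belonging to a solution $g_0$. Define

$$
\hat J(\theta)=\max_{\substack{(X,Y)\in(X_0,Y_0)+U\\ \mu\ge0}}\ Y^T\big((\theta,0)-X_0\big)-\tfrac12(Y-Y_0)^T(X-X_0).
$$

By (6), $c(g)-c(g_0)=\frac12(Y+Y_0)^T(X-X_0)$. The maximand therefore equals $c(g)-c(g_0)+Y^T((\theta,0)-X)$. Convexity, (6), and $\mu\ge0$ give $\hat J\le J-c(g_0)$. Equality holds at $\theta$ if the KKT pair at $\theta$ lies in $(X_0,Y_0)+U$.

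In each further round, broadcast a minimizer of $C_t+\sum_i\hat J_i$ over $\Theta_t$. If every returned KKT pair lies in its stored affine space, the lower bound is attained and the point is optimal. Otherwise some $\dim U_i$ increases. This happens at most $m_i$ times for area $i$, since $\dim U_i=d_i$ after its first message.

Finally, $\hat J$ is the value of a concave quadratic maximization. Dualizing it makes the master problem a convex quadratic program in the stated case. $\square$

## V. Worst-Case Test Systems

All systems below have two areas and one tie-line of unit susceptance. The boundary bus of area 1 is the angle reference, so the boundary state is its export $x$. Area 2 has one unit with zero cost and wide limits. We take $\Theta_t=\Theta$ and $C_t=0$.

### A. From a sparse program to a network

**Lemma 2.** *Consider a program with parameter $x$, variables $y_j$, and linear inequality constraints. Let its cost be a separable convex quadratic in $y$ plus an affine function of $x$. Suppose that A1 and A2 hold on $[-1,1]$. Then there is a DC area with the following properties.*

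*i) Its number of buses and lines is linear in the number of variables and nonzero coefficients.*

*ii) It is admissible on $[-1,1]$ and has the same optimal cost there.*

*iii) For critical regions contained in $[-1,1]$, it has the same pruned messages, up to positive row factors that do not depend on the right-hand sides.*

*For finitely many programs that differ only in right-hand sides, the areas differ only in $c_0$ and in one load per affected inequality.*

*Proof:* Lines have unit susceptance unless stated otherwise, and $\phi$ denotes angles. Certain lines with limit 1 will be *forced* to carry flow 1. We first treat these conditions as equalities.

*Variables.* Join the boundary bus to two generator buses $o,o'$, and force the line from $o$. Then $\phi_o=1$, and the boundary balance gives $\phi_{o'}=x-1$.

For each $y_j$, create generator buses $j,j'$ and identify $y_j$ with $\phi_j$. Join $j'$ to $o$ and to $j$, and force the line from $j'$ to $j$. The net injection at $j'$ is then $y_j+1$, so its unit can carry the quadratic cost of $y_j$. All other units have linear costs. Internal angles are affine functions of the generations, so linear unit costs can represent any linear function of the angles.

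*Inequalities.* Using $\phi_o=1$, write each inequality as $\alpha^T\phi\le\beta$, where the positive and negative parts $\alpha^+,\alpha^-$ each sum to one. Add two buses without units. Join the first to the generator buses with susceptances $\alpha^+$, and the second with susceptances $\alpha^-$. Join the two new buses to each other, and put a load $\ell$ on the second.

Their balance equations show that the flow $F$ from the first to the second satisfies $3F=\alpha^T\phi+\ell$. Choose a large limit $\bar F$ and set $\ell=3\bar F-\beta$. Then $F\le\bar F$ is the required inequality, and $F\ge-\bar F$ is slack at all optimal solutions for $x\in[-1,1]$. Choose all remaining limits to be slack there as well.

*Admissibility.* The angles at generator buses are affine coordinates for the generations. The boundary balance and the forced lines eliminate $\phi_o,\phi_{o'},\phi_{j'}$ and leave the given program. Hence A1 and A2 hold.

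The multipliers of the forced lines are piecewise affine in $x$, and so are bounded on $[-1,1]$. Subtract a large multiple of the sum of these flows from the cost. Their multipliers become strictly positive. The forced lines can now be given ordinary limits, because complementary slackness keeps them congested in every optimal solution. Adjusting $c_0$ gives ii).

The rows of the network are the rescaled rows of the program, together with rows that are strictly negative throughout the critical region. Rows of the latter kind occur in no irredundant description, which gives iii). All large constants can be chosen uniformly over a finite family. $\square$

### B. A two-area system with pruned messages

Here an area sends the first irredundant subset of rows in a fixed order of subsets. The retained rows may keep their labels and scales.

**Theorem 4.** *There is a constant $c>0$ such that, for all sufficiently large $n$, a family of admissible two-area DC systems has the following properties. The systems have one tie-line, at most $n$ buses and lines, and some units with linear costs.*

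*i) Let $T\ge1$ and $0\le q\le nT$. Every exact coordinator that receives pruned messages, even a randomized one, needs at least $T+c\,n(n+q)$ expected rounds on some sequence of these systems with at most $q$ load changes.*

*ii) From a suitable initial point, CRP needs at least $2^{cn}$ rounds to reach the optimum of one interval, for every step size allowed by [1, Theorem 2].*

*Proof:* We hide the optimum in $k$ nested windows. A single set of $O(k)$ constraints cuts every window into exponentially many regions, so each window requires its own binary search.

*Construction.* Take $k$ so large that $\delta=(8k+9)2^{-k}\le1/100$. Put $L=\lfloor1/(50\delta)\rfloor$ and $w_j=\delta^{j-1}$. An instance is a choice of digits $c_1,\dots,c_{k-1}\in\{0,\dots,L-1\}$, which define

$$
\tau_1=0,\qquad \tau_{j+1}=\tau_j+10w_{j+1}c_j .
$$

Then $0\le\tau_{j+1}-\tau_j\le w_j/5$, and $0\le\tau_i-\tau_j\le w_j/4$ for $i\ge j$. The windows $I_j=[\tau_j-w_j/2,\tau_j+w_j/2]$ are nested. Moreover, $I_j$ contains all points within $5w_{j+1}$ of $\tau_{j+1}$.

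Let $\Theta=[-1/3,1/3]$ and $\gamma=1/(8k+8)$. With the abbreviations $\xi_j=(x-\tau_j)/w_j$ and $u_0=\frac12+\gamma\sum_{j=0}^kv_j$, consider

$$
\begin{aligned}
\min_{v,z,u}\quad&\tfrac12\sum_{j=0}^kv_j^2+\sum_{j=1}^kz_j-\sum_{l=1}^k4^{-l}u_l\\
\text{subject to}\quad&z_j\ge\xi_j-v_j,\quad z_j\ge v_j-\xi_j,&&1\le j\le k,\\
&u_l\le2u_{l-1},\quad u_l\le2-2u_{l-1},&&1\le l\le k.
\end{aligned}\tag{7}
$$

This program has $O(k)$ nonzero coefficients. The digits affect at most $2k$ right-hand sides.

*Solution.* For fixed $v$, the unique optimum has $z_j=|\xi_j-v_j|$ and $u_l=\min(2u_{l-1},2-2u_{l-1})$. The second formula follows by backward induction: the optimal contribution of the variables after $u_l$ has Lipschitz constant at most $\sum_{i>l}4^{-i}2^{i-l}<4^{-l}$ in $u_l$.

The resulting function $\psi(u_0)=-\sum_l4^{-l}u_l$ is convex and 1-Lipschitz. On $[0,1]$ it is the linear interpolant of $u_0^2-u_0$ at the multiples of $2^{-k}$, by the sawtooth identity used in [20]. Its consecutive slopes there differ by $2^{1-k}$.

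The remaining objective is strictly convex in $v$, so A1 holds. Its optimality conditions are

$$
v_j=\nu_j-\gamma\sigma,\qquad \sigma\in\partial\psi(u_0),\quad \nu_0=0,\quad \nu_j\in\partial|\cdot|(\xi_j-v_j)\ \ (j\ge1).
$$

In particular $|v_j|<2$ and $u_0\in(\frac14,\frac34)$. They also give

$$
|\xi_j|\le\tfrac12\Rightarrow v_j=\xi_j,\qquad |\xi_j|\ge2\Rightarrow\nu_j=\operatorname{sign}\xi_j,\qquad J'(x)=\sum_{j=1}^k\frac{\nu_j}{w_j}.\tag{8}
$$

*Non-degeneracy.* Both constraints on $u_l$ are tight only if $u_{l-1}=\frac12$. The sequence then continues $1,0,0,\dots$, so this happens for at most one $l$. Elimination from $l=k$ downward shows that the tight constraints on $u$ are independent as forms in $u_0,\dots,u_k$.

The variable $v_0$ occurs in the constraints only through $u_0$. A linear dependence among all tight constraints therefore cannot involve those on $u$. The remaining ones are independent in the separate pairs $(z_j,v_j)$. Thus A2 holds.

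*Regions are short.* Let $j<k$, and consider a segment in $I_j$ whose distance from $\tau_{j+1}$ is at least $3w_{j+1}$. We claim:

$$
\text{if the segment lies in one critical region, its length is at most }w_{j+1}.\tag{9}
$$

Let $\epsilon=\operatorname{sign}(x-\tau_{j+1})$ on the segment. By (8), $v_i=\xi_i$ for $1\le i\le j$, and $\nu_i=\epsilon$ for $i>j$. Hence

$$
\sum_{i=1}^j\xi_i=\frac{u_0-1/2}{\gamma}-(k-j)\epsilon+(k-j+1)\gamma\sigma .
$$

Within a region, one fixed constraint on each $u_l$ stays tight. This confines $u_0$ to a dyadic interval of length $2^{-k}$, and so confines $\sigma$ to an interval of length $4\cdot2^{-k}$. The right side thus varies by at most $\delta$. The left side has slope at least $1/w_j$ in $x$. This proves (9).

Apply (9) with $j=1$ to $[-\frac12,-\frac13]$ and $[\frac13,\frac12]$. It follows that every region meeting $\Theta$ lies in $[-\frac12,\frac12]$. By Lemma 2 we may therefore work with (7), taking $k=\Theta(n)$ and $2k\le n$.

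*A distant query reveals only a direction.* Consider two instances that share $\tau_1,\dots,\tau_j$. Suppose that $x$ lies on the same side of both values of $\tau_{j+1}$, at distance at least $5w_{j+1}$ from each. We show that their replies at $x$ coincide.

Let $B$ be the tight set at $x$ in the first instance. By (9), $R_B$ contains no point within $3w_{j+1}$ of $\tau_{j+1}$. For every $i>j$, the constraint $z_i\ge\epsilon(\xi_i-v_i)$ belongs to $B$, and the opposite constraint is strictly slack throughout $R_B$.

In the KKT equations of $B$, changing $\tau_i$ for $i>j$ only adds a constant to $z_i$. So $G_B$ and all rows are the same in both instances, except for the slacks of these opposite constraints. Those slacks are positive at $x$ in the second instance too, because $|\xi_i|\ge2>|v_i|$ there.

Thus $B$ is also the tight set of the second instance, and the same reasoning applies to its region. In both instances the exceptional rows are strictly negative on the whole region and occur in no irredundant description. The pruned messages coincide.

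*Proof of i).* We simulate a query $x$ by three-way questions. For $j=1,2,\dots$, ask whether $x-\tau_{j+1}$ is at most $-5w_{j+1}$, at least $5w_{j+1}$, or in between. Either of the first two answers determines the reply, and we stop. The third identifies $\tau_{j+1}$, since its candidates are $10w_{j+1}$ apart. Questions about centers already identified are skipped. In this way $r$ rounds are simulated by at most $r+k$ questions.

Since $1/w_k>\sum_{j<k}1/w_j$, (8) places the optimum within $2w_k$ of $\tau_k$. Distinct instances have values of $\tau_k$ at least $9w_k$ apart. The optimum therefore identifies the instance.

Draw the digits uniformly at random. For any fixed outcome of its own coins, the coordinator finishes within $r$ rounds with probability at most $3^{r+k}/L^{k-1}$. Since $\log L=\Omega(k)$, it needs $\Omega(k^2)$ expected rounds.

A fresh instance costs at most $2k$ load changes. We can thus draw independent instances in $\min(T,1+\lfloor q/2k\rfloor)\ge(n+q)/(2n)$ intervals. Every other interval takes at least one round. Averaging over the draws proves i).

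*Proof of ii).* On $I_k$ we have $\nu_j=\xi_j+\gamma\sigma$, with $\sigma$ nondecreasing in $x$. Hence $J''\ge w_k^{-2}$ on each quadratic piece there. The step size condition of [1] then requires $\alpha<4w_k^2$. Since $|J'|\le2/w_k$, every gradient step is shorter than $8w_k\le\delta$.

Start at $x=-1/3$. While $x\le-1/10$, minimizing over the current region advances by at most $\delta$, by (9). Each round therefore advances by at most $2\delta$. CRP needs at least $1/(10\delta)=2^{\Omega(n)}$ rounds. $\square$

### C. A two-area system without region boundaries

Suppose now that an area answers $x$ with the germ of $J$ at $x$. This includes its cost, its price, and all derivatives, but not the range over which they remain valid.

**Theorem 5.** *There is a constant $n_0$ with the following property. For every $r$, there is a finite family of admissible two-area DC systems with at most $n_0$ buses and lines on which no coordinator receiving only germs, randomized or not, finds the exact optimum within $r$ rounds with probability above $1/2$ on every member.*

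*Proof:* Let $\Theta=[-0.9,0.9]$, $Q=2\cdot3^r$, and $\eta=5^{-Q}$. For each $\rho\in\{5^{-1},\dots,5^{-Q}\}$, set

$$
J_\rho(x)=x^2\quad(x\le-4\rho),\qquad J_\rho(x)=\eta x\quad(x\ge-\rho).
$$

On the window $[-4\rho,-\rho]$, let $J_\rho'$ increase from $-8\rho$ to $\eta$ along two linear segments. As their common endpoint varies, the integral of $J'_\rho$ over the window takes every value in $(-24\rho^2,3\eta\rho)$. Choose the value $-16\rho^2-\eta\rho$, which lies in this range because $\eta\le\rho$. Then $J_\rho$ is convex and differentiable, and its unique minimizer lies in the window.

The function $H(\xi)=\min_v\{v^2/2+|\xi-v|\}$ has derivative equal to $\xi$ clipped to $[-1,1]$. On $[-1,1]$, $J_\rho$ is therefore an affine function plus three positive multiples of shifted and rescaled copies of $H$. This is the value of a program with six variables and six inequalities that satisfies A1 and A2. Lemma 2 realizes it by a network of constant size.

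The $Q$ windows are disjoint. A reply is determined by whether the query lies to the left of the window, to its right, or inside it, since the last case identifies $\rho$. For uniformly random $\rho$, the success probability after $r$ rounds is at most $3^r/Q=1/2$. $\square$

### D. Discussions

Theorems 2 and 5 explain the value of the message introduced in [1]. A local reply can depend on private data through a hidden threshold, and locating a real threshold may take arbitrarily long. Once the type is fixed, a reported region instead imposes polynomial equations on the data. Equations can lower the dimension only a bounded number of times.

Theorems 3 and 4 show that pruning has a cost. On the systems of Section V-B, one interval takes $O(n)$ rounds with full messages and $\Omega(n^2)$ rounds with pruned ones.

The results have three limits. We do not know whether a polynomial-time coordinator can attain (5) with pruned messages. Degenerate local problems are not covered. Finally, the networks of Theorem 4 have some linear costs and widely varying coefficients, and its proof uses the fact that the message of [1] omits the constant cost term.

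## VI. Conclusion

For convex quadratic areas with unique, non-degenerate local solutions, the messages of CRP support exact coordination in a polynomial number of rounds, independent of the numerical data. With unlimited computation at the coordinator, the worst-case total for DC systems is $T+\Theta(n(n+q))$ when $q\le nT$. The rounds beyond one per interval are thus governed by the number of private coefficients and their changes, even when the number of critical regions is exponential.
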